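# BLOCK-ITERATIVE ALGORITHMS THAT PROJECT ONTO EACH SET LOGARITHMICALLY MANY TIMES

Claude

*Autonomous unpublished manuscript*

The convex feasibility problem is considered for closed convex sets $C_i$ with a common point in $[-1,1]^n$, where $C_i$ constrains only $s_i$ variables. A deterministic block-iterative algorithm is constructed that finds a point within prescribed distances $\epsilon_i\le 1$ of all the sets and projects onto $C_i$ only $O(s_i^2\log(2s_i/\epsilon_i))$ times. The bound holds for every $i$ separately, does not depend on the number of sets or variables, and needs no regularity assumption. The remaining work consists of half-space steps, whose number is polynomial in $1/\min_i\epsilon_i$ and depends on the problem size, and of local computations that are assumed exact. For bounded $s_i\ge2$, the logarithmic order is optimal among deterministic methods. The bound extends to optimization and, for sets whose constrained variables lie in $[-1,1]$, to the inconsistent case. A second algorithm, with heavier auxiliary computations, has a bound that is linear in $s_i$ and logarithmic in the problem size.

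## 1. Introduction

Component averaging was introduced by Censor, Gordon, and Gordon [7] so that a simultaneous projection method would be governed by the sparsity of a linear system rather than by its number of equations. Censor and Elfving [6] carried the idea over to convex sets by means of seminorm-induced oblique projections. Their directionally affine sets are the cylinders

$$C_i=\{x\in\mathbb R^n\mid x_{[J_i]}\in D_i\},\qquad i=1,2,\dots,m, \tag{1.1}$$

where $x_{[J_i]}$ is the restriction of $x$ to a known set $J_i$ of $s_i\ge1$ indices and $D_i\subseteq\mathbb R^{s_i}$ is nonempty, closed, and convex.

For nonlinear sets, each projection is an optimization problem of its own. How often must a given set be projected upon in order to reach a given accuracy? Can this number be bounded in terms of $s_i$ and the accuracy alone, however large and badly conditioned the rest of the problem is? Can it be logarithmic in the accuracy?

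We show that it can. Suppose that the sets have a common point in $[-1,1]^n$. Our main result, Theorem 3.2, finds a point within distance $\epsilon_i\in(0,1]$ of every $C_i$ with

$$O\big(s_i^2\log(2s_i/\epsilon_i)\big) \tag{1.2}$$

projections onto $C_i$, where the implied constant is absolute.

In Section 2 we attach to each set a *monitor*. It watches a weighted running sum of the iterates and keeps at most $3(s_i+1)$ linear inequalities in force. Any path that obeys these inequalities has its mean close to the set. Since this holds for every such path, the monitors do not interfere with one another. In Section 3 the path is produced by the scheme of [6], applied to half-spaces only. Section 4 treats optimization and the inconsistent case. Section 5 gives a different algorithm, with $O(s_i\log(\sigma/\epsilon))$ projections onto $C_i$ for a common tolerance $\epsilon$, where $\sigma=\sum_i(s_i+1)$. Section 6 shows that deterministic methods need $\Omega(m\log(1/\epsilon))$ projections in total already when all $s_i=2$. For every fixed bound $s_i\le s$ with $s\ge2$, the worst-case number of projections is therefore $\Theta(m\log(1/\epsilon))$, for $m\ge2$ and small $\epsilon$.

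Our bounds concern access to the sets. The monitors also compute means and covariances in dimension $s_i+1$. We assume that these computations are exact and do not count them. The constants are large, and we make no claim about practical speed or about the number of parallel rounds.

The usual estimates for projection methods are polynomial in $1/\epsilon$, or logarithmic with a factor that depends on a regularity constant of the whole family; see Bauschke and Borwein [2]. Cutting-plane methods in $\mathbb R^n$ need no regularity, but their iteration bounds grow at least linearly with $n$ [4, 18]. Replacing each bounded $D_i$ in advance by a polyhedron is independent of $m$ and $n$, but takes on the order of $\epsilon^{-(s_i-1)/2}$ half-spaces per set; see Dudley [11].

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan, and Ye [10]. They minimize a sum of convex functions of $s_i$ variables each with $O(\sigma\log(\sigma/\epsilon))$ subgradient evaluations in total. Ghadiri et al. [12, Theorem 1.14] bound a weighted total, for weights fixed in advance. Both results control an average over the summands and involve the logarithm of the problem size. We control every set, or summand, in the same run. In (1.2) the size disappears as well. Here it matters that each set has its own tolerance, since requiring the sum of all errors to be at most $\epsilon$ brings back $\log m$.

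Several ingredients are borrowed. Replacing sets by half-spaces is classical [8, 15, 19]. Steering an average by half-spaces is due to Blackwell [3], whose method uses on the order of $\epsilon^{-2}$ of them, and Proposition 2.5 adapts his computation. Steering by online learning over separating functionals appears in Abernethy, Bartlett, and Hazan [1], and continuous multiplicative weights go back to Cover [9]. Our potentials are Laplace transforms of the kind used for barriers by Güler [14] and by Bubeck and Eldan [5]. Combining such barriers with centroid cuts, so that each oracle answer improves an inner or an outer model, is the idea of [10]. Separating the costs of different oracles is also the aim of Lan's gradient sliding [16].

## 2. Monitoring a convex set by half-spaces

All unmarked norms and distances are Euclidean, $P_D$ is the orthogonal projection onto $D$, and $Q_s:=[-1,1]^s$. In this section $D\subseteq\mathbb R^s$ is a closed convex set that meets $Q_s$, $0<\epsilon\le1$, and

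$$d:=s+1,\qquad \eta:=\frac{\epsilon}{3},\qquad \Lambda:=\frac{4d}{\eta}\ge24,\qquad \gamma:=6^{-4}. \tag{2.1}$$

For $z\in\mathbb R^s$, put $\hat z:=(1,z)\in\mathbb R^d$. A vector $y=(y_0,y')\in\mathbb R^d$ represents the affine function $\langle y,\hat z\rangle=y_0+\langle y',z\rangle$.

*Definition 2.1 (test).* To test $y\in\mathbb R^d$, take a unit vector $u$ with $y'=\|y'\|u$ and compute

$$q:=P_D\Big(-\frac{s}{4\eta}\,u\Big),\qquad v:=q-2\eta u. \tag{2.2}$$

The vector $y$ is *accepted* if $\langle y,\hat v\rangle\ge0$. Otherwise it is *rejected*, with *witness* $v$.

PROPOSITION 2.2. *In every test, $\operatorname{dist}(v,D)\le2\eta$ and $\|\hat v\|\le\Lambda$. If $y$ is accepted, then*

$$D\cap Q_s\subseteq H(y):=\{z\mid\langle y,\hat z\rangle\ge\eta\|y'\|\}. \tag{2.3}$$

*Proof.* The first claim is clear. Let $M=s/(4\eta)$ and $z\in D\cap Q_s$. Nonexpansiveness of $P_D$ gives $\|q-z\|\le M+\sqrt s$, so $\|\hat v\|\le1+M+2\sqrt s+2\eta\le\Lambda$. The variational inequality of the projection gives $M\langle u,z-q\rangle\ge\langle q,q-z\rangle\ge-\|z\|^2/4$. Hence

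$$\langle u,z-q\rangle\ge-\eta,\qquad\forall z\in D\cap Q_s. \tag{2.4}$$

Thus $\langle u,z-v\rangle\ge\eta$, and so $\langle y,\hat z\rangle\ge\langle y,\hat v\rangle+\eta\|y'\|$. □

The monitor observes a piecewise constant path $z(t)\in Q_s$, which is revealed as the time $t$ runs from $0$ to $1$. It records

$$p(t):=\Lambda^3\int_0^t\hat z(\tau)\,d\tau \tag{2.5}$$

and maintains a convex subset $Y$ of the closed unit ball $U\subset\mathbb R^d$. Its work is divided into stages. Tests take no time on this clock.

*Algorithm 2.3 (the monitor).* Initialization: $t=0$ and $Y=U$.

Stage beginning at time $t_0$: discard the rules of the previous stage. Let $\mu$ be the probability measure on $Y$ with density proportional to $e^{-\langle y,p(t_0)\rangle}$. Let $\bar y$ be its mean and $S$ the symmetric positive definite square root of its covariance matrix. Put

$$h(t):=\langle\bar y,\,p(t)-p(t_0)\rangle,\qquad w(t):=S\big(p(t)-p(t_0)\big). \tag{2.6}$$

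(i) At time $t_0$, test $\bar y-\frac16S\omega$ for each of the $2d$ signed standard basis vectors $\omega$ of $\mathbb R^d$.

(ii) For $l=1,2,\dots,d-1$, at the first time $t_l$ with $h(t_l)=l\gamma/d$, test $\bar y-\frac16S\omega$ for a unit vector $\omega$ with $w(t_l)=\|w(t_l)\|\omega$.

Every accepted vector is a *rule* for the rest of the stage. The stage is *completed* as soon as $h=\gamma$ or a vector is rejected. After a rejection with witness $v$, replace $Y$ by $\{y\in Y\mid\langle y,\hat v\rangle\ge0\}$. The next stage begins at once. The monitor stops at time $1$.

By Proposition 2.2, $Y$ always contains the origin and the ball with center $(1/2,0,\dots,0)$ and radius $1/(2\Lambda)$. So $\mu$ and $S$ are well defined.

A point $z$ *obeys* the rule $y$ if $\langle y,\hat z\rangle\ge0$. A path is *admissible* if, at all but finitely many times, it obeys the rules then in force. It may be chosen with full knowledge of the monitor.

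THEOREM 2.4. *Let $D\subseteq\mathbb R^s$ be closed and convex with $D\cap Q_s\ne\varnothing$, and let $0<\epsilon\le1$. Along any admissible path in $Q_s$, defined on $[0,t]$ with $t\le1$, Algorithm 2.3 performs at most*

$$N(s,\epsilon):=5\cdot10^4\,(s+1)^2\ln\frac{12(s+1)}{\epsilon} \tag{2.7}$$

*projections onto $D$. If $t=1$, then the mean $\bar z:=\int_0^1z(\tau)\,d\tau$ satisfies $\operatorname{dist}(\bar z,D)\le\epsilon$.*

We use the following known facts; see Grünbaum [13] and Lovász and Vempala [17, Section 5]. A nonzero linear functional of a random vector with log-concave density has a log-concave density. If a real random variable $\xi$ has a log-concave density, mean $0$, and variance $1$, then its density is at most $1$, and

$$\Pr(\xi\ge0)\le1-1/e,\qquad\Pr(|\xi|>a)\le e^{1-a}\quad(a\ge0). \tag{2.8}$$

The tail bound gives $\mathbb E|\xi|^k\le e\,k!$. Therefore, for $|\lambda|\le1/7$,

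$$\mathbb E\,e^{\lambda\xi}\le1+\frac{\lambda^2}{2}+\frac{e|\lambda|^3}{1-|\lambda|}\le e^{\lambda^2}. \tag{2.9}$$

The first step is to show that the rules bound $w$ in terms of $h$.

PROPOSITION 2.5. *Along an admissible path, $h$ is nondecreasing during each stage, and $\|w(t)\|^2\le h(t)/4$.*

*Proof.* There is nothing to prove for a stage of zero duration. In any other stage, all the vectors in (i) were accepted. Integrating a rule $\bar y-\frac16S\omega$ over an interval on which it is in force gives

$$\langle\omega,\Delta w\rangle\le6\,\Delta h, \tag{2.10}$$

where $\Delta$ denotes the increment over the interval. The rules from (i) thus give $\|\Delta w\|_\infty\le6\Delta h$. In particular, $h$ is nondecreasing.

The asserted inequality holds at $t_0$. Assume that it holds at $t_l$, so that $\|w(t_l)\|\le\sqrt\gamma/2=1/72$. Consider an interval $[t_l,t]$ within the stage on which $\Delta h\le\gamma/d$. Then

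$$\|\Delta w\|^2\le36d(\Delta h)^2\le36\gamma\,\Delta h=\frac{\Delta h}{36},\qquad 2\langle w(t_l),\Delta w\rangle\le12\|w(t_l)\|\,\Delta h\le\frac{\Delta h}{6}. \tag{2.11}$$

The second estimate uses the rule accepted at $t_l$ if $l\ge1$, and $w(t_0)=0$ if $l=0$. Hence $\|w(t)\|^2\le\|w(t_l)\|^2+\frac7{36}\Delta h\le h(t)/4$, and induction on $l$ finishes the proof. □

We measure progress by the potential

$$\varphi:=\frac1{\operatorname{vol}U}\int_Ye^{-\langle y,p(t)\rangle}\,dy, \tag{2.12}$$

whose initial value is $1$.

PROPOSITION 2.6. *Along an admissible path, $\varphi$ never exceeds its value at the beginning of the current stage. A completed stage multiplies $\varphi$ by at most $e^{-\gamma/2}$.*

*Proof.* Let $\delta=p(t)-p(t_0)$. Under $\mu$, the variable $\langle y,\delta\rangle$ has mean $h(t)$ and standard deviation $\|w(t)\|\le1/72$. By (2.9) and Proposition 2.5,

$$\mathbb E_\mu e^{-2\langle y,\delta\rangle}\le e^{-2h(t)+4\|w(t)\|^2}\le e^{-h(t)}. \tag{2.13}$$

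Let $Y'$ be the current set, after the cut if there was one, and let $\varphi_0$ be the potential at the beginning of the stage. The Cauchy–Schwarz inequality gives

$$\frac{\varphi}{\varphi_0}=\mathbb E_\mu\big[1_{Y'}\,e^{-\langle y,\delta\rangle}\big]\le\mu(Y')^{1/2}e^{-h(t)/2}. \tag{2.14}$$

This proves the first claim, and also the second when the stage ends with $h=\gamma$.

If instead $\bar y-\frac16S\omega$ is rejected with witness $v$, then $\langle\bar y,\hat v\rangle<\frac16\|S\hat v\|$. The variable $\xi=\langle y-\bar y,\hat v\rangle/\|S\hat v\|$ has mean $0$ and variance $1$, and it exceeds $-1/6$ on $Y'$. By (2.8) and the density bound,

$$\mu(Y')\le1-1/e+1/6<0.8<e^{-\gamma}. \tag{2.15}$$

The result now follows from (2.14). □

*Proof of Theorem 2.4.* Scale the ball mentioned after Algorithm 2.3 by $\Lambda^{-4}$ about the origin. The result is a ball in $Y$ of radius $1/(2\Lambda^5)$. On it $|\langle y,p(t)\rangle|\le1$, because $\|p(t)\|\le\Lambda^3\sqrt d\le\Lambda^4$. So at all times

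$$\varphi\ge e^{-1}(2\Lambda^5)^{-d}\ge\Lambda^{-6d}. \tag{2.16}$$

By Proposition 2.6, at most $12\gamma^{-1}d\ln\Lambda=15552\,d\ln\Lambda$ stages are completed. Each stage, including a last uncompleted one, contains fewer than $3d$ tests. This gives (2.7).

Now let $t=1$ and suppose that $\operatorname{dist}(\bar z,D)>3\eta$. Let $u$ be the unit vector pointing from $\bar z$ to $P_D(\bar z)$. Then $\langle u,q-\bar z\rangle>3\eta$ for all $q\in D$, so $\langle u,v-\bar z\rangle>\eta$ for every witness $v$. The vector $a:=(-\langle u,\bar z\rangle-\eta/2,\,u)$ therefore satisfies

$$\langle a,\hat v\rangle>\eta/2\ \text{ for every witness }v,\qquad\langle a,(1,\bar z)\rangle=-\eta/2. \tag{2.17}$$

Every $b$ with $\|b-a\|\le\eta/(4\Lambda)$ then satisfies $\langle b,\hat v\rangle\ge0$, $\langle b,(1,\bar z)\rangle\le-\eta/4$, and $\|b\|\le\sqrt s+2\le\Lambda$. The points $y=b/\Lambda$ thus form a ball in the final set $Y$. Its radius is $\eta/(4\Lambda^2)\ge\Lambda^{-3}$, and on it $-\langle y,p(1)\rangle\ge\Lambda^2\eta/4=d\Lambda$. Consequently $\varphi\ge(e^\Lambda/\Lambda^3)^d>1$, which contradicts Proposition 2.6. □

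## 3. The block-iterative algorithmic scheme

We return to the sets (1.1), and write $Q:=Q_n$ and $C:=\bigcap_{i=1}^mC_i$. Each $C_i$ is given its own monitor, with data $(D_i,\epsilon_i)$. The monitors share the clock $t$, and monitor $i$ observes the restriction to $J_i$ of one common path in $Q$.

We recall the notation of [6]. Let $G$ be a nonnegative diagonal matrix whose positive entries are indexed by $J$, and put $|x|_G^2:=\langle x,Gx\rangle$. Let $H$ be a nonempty closed convex set that constrains only the variables in $J$. The seminorm-induced oblique projection $P_H^G(x)$ minimizes $|\cdot-x|_G$ over $H$ and agrees with $x$ outside $J$. For a half-space it has a closed form. By [6, Proposition 2.8],

$$|P_H^G(x)-z|_G^2\le|x-z|_G^2-|P_H^G(x)-x|_G^2,\qquad\forall z\in H. \tag{3.1}$$

*Algorithm 3.1.* Initialization: choose $x^0\in Q$ and $0<\kappa\le1$, and start all monitors at $t=0$.

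Iterative step: given $x^k$, perform whichever of the following applies.

(a) *Half-space step.* If $x^k$ violates some rule, choose a nonempty block $B(k)$ of indices whose monitors have a violated rule. For each $i\in B(k)$, choose such a rule $y^i$ and put $H_i^k:=\{x\mid x_{[J_i]}\in H(y^i)\}$. Choose diagonal matrices $G_i^k$, with entries at least $\kappa$ on $J_i$ and zero elsewhere, such that $\sum_{i\in B(k)}G_i^k\le I$. Set $\tau_k=0$ and

$$x^{k+1}=P_Q\Big(x^k+\sum_{i\in B(k)}G_i^k\big(P_{H_i^k}^{G_i^k}(x^k)-x^k\big)\Big). \tag{3.2}$$

(b) *Clock step.* If $x^k$ obeys all rules, hold the path at $x^k$. Advance the clock until the function $h$ of some monitor reaches its next multiple of $\gamma/d$, or until $t=1$. Let $\tau_k$ be the elapsed time, let the monitors act, and set $x^{k+1}=x^k$ and $B(k)=\varnothing$.

Termination: when $t=1$, return $\bar x:=\sum_k\tau_kx^k$.

During a clock step each function $h$ is affine in $t$, so $\tau_k$ is a minimum of explicit ratios. Blocks with a single index are always permitted. So are the component averaging weights of [7], in which the $j$th entry is the reciprocal of the number of sets in the block that involve $x_j$, provided that these numbers are at most $1/\kappa$.

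THEOREM 3.2. *Let the closed convex sets $C_i$ have the form (1.1), let $C\cap Q\ne\varnothing$, and let $0<\epsilon_i\le1$. For any permitted choice of blocks and weights, Algorithm 3.1 terminates, and the following hold:*

(i) *$\bar x\in Q$ and $\operatorname{dist}(\bar x,C_i)\le\epsilon_i$ for every $i$;*

(ii) *for every $i$, the set $C_i$ is accessed only through at most $N(s_i,\epsilon_i)$ orthogonal projections;*

(iii) *the half-space steps satisfy*

$$\sum_k\sum_{i\in B(k)}\epsilon_i^2\le\frac9\kappa\operatorname{dist}(x^0,C\cap Q)^2. \tag{3.3}$$

*Proof.* The clock advances only while all rules are obeyed, so every monitor observes an admissible path. Theorem 2.4 gives (ii). Its proof also shows that each monitor has finitely many stages, and in each stage $h$ reaches at most $d$ levels. Hence there are finitely many clock steps.

Consider a half-space step and let $x^*\in C\cap Q$. By Proposition 2.2, $x^*\in H_i^k$ for $i\in B(k)$. Write $p^i$ for the oblique projection in (3.2). Before $P_Q$ is applied, the $j$th component of the new point is a convex combination of $x_j^k$ and the numbers $p_j^i$. Convexity of the square, nonexpansiveness of $P_Q$, and (3.1) give

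$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2+\sum_{i\in B(k)}\Big(|p^i-x^*|^2_{G_i^k}-|x^k-x^*|^2_{G_i^k}\Big)\\&\le\|x^k-x^*\|^2-\sum_{i\in B(k)}|p^i-x^k|^2_{G_i^k}.\end{aligned} \tag{3.4}$$

An accepted vector with $y'=0$ is obeyed by every point, so a violated rule has $y'\ne0$. By (2.3), the violation means that $\operatorname{dist}(x^k,H_i^k)>\epsilon_i/3$. Since $p^i-x^k$ vanishes outside $J_i$, it follows that $|p^i-x^k|^2_{G_i^k}\ge\kappa\epsilon_i^2/9$.

Clock steps do not move the iterate, so summing (3.4) over the whole run proves (iii). In particular, there are finitely many half-space steps and the algorithm terminates. Finally, $\bar x$ is the mean of the path, and (i) follows from Theorem 2.4. □

For comparison, suppose that (3.2) is applied to the sets $C_i$ themselves, and only to those at distance greater than $\epsilon_i$. Then (3.4) yields (3.3) without the factor $9$. The standard estimate for the scheme of [6] is thus retained up to a constant, although the steps that it counts are now projections onto half-spaces.

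## 4. Optimization and the inconsistent case

Theorem 2.4 does not depend on how a point obeying the rules is found. We can therefore include an objective function without changing the bound on projections.

THEOREM 4.1. *Let $X\subseteq Q$ be a known closed convex set that meets $C$, let $\Phi$ be a known continuous convex function on $X$, and put $\Phi^*:=\min_{X\cap C}\Phi$. Let $0<\epsilon_i\le1$. Start Algorithm 3.1 at a minimizer of $\Phi$ over $X$, and replace step (a) by minimization of $\Phi$ over the points of $X$ that obey all current rules. Then the algorithm terminates, assertions (i) and (ii) of Theorem 3.2 hold, $\bar x\in X$, and $\Phi(\bar x)\le\Phi^*$.*

*Proof.* Every point of $X\cap C$ obeys all rules. So each minimization is feasible, and $\Phi(x^k)\le\Phi^*$ for all $k$. Each minimization is followed by a clock step, and there are finitely many of those. Theorem 2.4 and the convexity of $X$ and $\Phi$ give the remaining claims. □

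We now allow $C=\varnothing$. Let $G_i$ be nonnegative diagonal matrices whose positive entries $g_{ij}$ are indexed by $J_i$, with $\sum_iG_i=I$. The proximity function of [6] is

$$F(x):=\sum_{i=1}^m\big|P_{C_i}^{G_i}(x)-x\big|_{G_i}^2. \tag{4.1}$$

Thus $\sqrt{F(x)/n}$ is a root-mean-square residual per variable.

COROLLARY 4.2. *Suppose that $D_i\subseteq Q_{s_i}$ for all $i$, and let $0<\epsilon\le1$. With at most $N(s_i,\epsilon)$ projections onto each $C_i$, one can find $\bar x$ such that*

$$\sqrt{F(\bar x)/n}\le\min_{x\in\mathbb R^n}\sqrt{F(x)/n}+\epsilon. \tag{4.2}$$

*Proof.* Define the seminorm

$$\Phi(x,z^1,\dots,z^m):=\Big(\sum_{i=1}^m\sum_{j\in J_i}g_{ij}(x_j-z_j^i)^2\Big)^{1/2}. \tag{4.3}$$

Its minimum over $z^i\in D_i$ is $\sqrt{F(x)}$. Since $D_i\subseteq Q_{s_i}$, we have $F(P_Q(x))\le F(x)$, so $F$ attains its minimum in $Q$.

Apply Theorem 4.1 in the variables $(x,z^1,\dots,z^m)$, with $X$ the whole cube and with the consistent constraints $z^i\in D_i$. The output satisfies $\Phi\le\min\sqrt F$ and $\operatorname{dist}(\bar z^i,D_i)\le\epsilon$. Replacing each $\bar z^i$ by $P_{D_i}(\bar z^i)$ increases $\Phi$ by at most $\epsilon(\sum_i\max_jg_{ij})^{1/2}\le\epsilon\sqrt n$. □

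## 5. A bound that is linear in the number of variables of each set

The factor $s_i^2$ can be reduced to $s_i$ if the problem size is allowed inside the logarithm. The algorithm that does so solves a global convex problem on known data before each projection. This work is again assumed exact and is not counted.

THEOREM 5.1. *Let $X$, $\Phi$, and $\Phi^*$ be as in Theorem 4.1, with $0\le\Phi\le1$. Let $0<\epsilon\le1$ and $\sigma:=\sum_i(s_i+1)$. There is a deterministic algorithm that finds $\bar x\in X$ with $\Phi(\bar x)\le\Phi^*+\epsilon$ and $\operatorname{dist}(\bar x,C_i)\le\epsilon$ for all $i$, and that projects onto each $C_i$ at most $50(s_i+1)\ln(3\sigma/\epsilon)$ times.*

The proof uses the following process. Let $Z$ be a compact convex set in a Euclidean space, let $\zeta\mapsto\zeta_b\in\mathbb R^{k_b}$, $b=1,2,\dots,r$, be linear maps, and let $0<\rho\le R$. Initially $O_b\subset\mathbb R^{k_b}$ is the closed ball of radius $R$ about the origin. In each step we propose a point $\zeta\in Z$. An opponent then chooses an index $b$ and *cuts* $O_b$, that is, intersects it with a closed half-space whose interior misses $\zeta_b$. The process continues as long as

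$$\text{there is }\zeta^*\in Z\text{ such that each }O_b\text{ contains the ball of radius }\rho\text{ about }\zeta_b^*. \tag{5.1}$$

PROPOSITION 5.2. *The points can be proposed so that, whenever (5.1) holds, the number $n_b$ of cuts made so far in $O_b$ satisfies $n_b\le3(k_b+2)\ln(2rR/\rho)$ for every $b$.*

*Proof.* By scaling, assume that $R=1$. Let $U_b$ be the unit ball of $\mathbb R^{k_b}$, let $K_b:=\{\lambda\hat u\mid\lambda\ge0,\ u\in O_b\}$, and define

$$\psi_b(\ell):=\frac1{k_b!\operatorname{vol}U_b}\int_{K_b}e^{-\langle\ell,\xi\rangle}\,d\xi,\qquad\ell\in\mathbb R^{k_b+1}. \tag{5.2}$$

This function is convex and, by Fatou's lemma, lower semicontinuous. Under (5.1), $O_b$ is a convex body. Then $\psi_b$ is finite exactly on the open set of those $\ell$ for which $\langle\ell,\hat u\rangle>0$ on $O_b$. There it is smooth, and integration in $\lambda$ gives

$$\psi_b(\ell)=\frac1{\operatorname{vol}U_b}\int_{O_b}\langle\ell,\hat u\rangle^{-k_b-1}\,du. \tag{5.3}$$

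With $\beta:=1-1/e$, put

$$\Theta(\ell_1,\dots,\ell_r):=\max_{\zeta\in Z}\sum_b\langle\ell_b,\hat\zeta_b\rangle+\sum_b\beta^{-n_b}\psi_b(\ell_b). \tag{5.4}$$

Let $\zeta^*$ be as in (5.1) and put $a_b:=\langle\ell_b,\hat\zeta_b^*\rangle$. Wherever $\Theta$ is finite, $a_b>\rho\|\ell_b'\|$. Jensen's inequality on the ball about $\zeta_b^*$ gives

$$\Theta\ge\sum_b\big(a_b+\beta^{-n_b}\rho^{k_b}a_b^{-k_b-1}\big). \tag{5.5}$$

Hence $\Theta$ has bounded sublevel sets and attains its minimum.

At a minimizer, the optimality condition provides $\zeta\in Z$ with $\hat\zeta_b=-\beta^{-n_b}\nabla\psi_b(\ell_b)$ for all $b$. We propose this point. The vector $\hat\zeta_b$ is a positive multiple of the mean of the log-concave density proportional to $e^{-\langle\ell_b,\xi\rangle}$ on $K_b$. A cut has the form $\{u\mid\langle c,\hat u\rangle\ge0\}$, with $c\ne0$ and $\langle c,\hat\zeta_b\rangle\le0$. By (2.8), it multiplies $\psi_b(\ell_b)$ by at most $\beta$, while $n_b$ increases by one. Therefore $\inf\Theta$ never increases.

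Initially, the choice $\ell_b=(1,0,\dots,0)$ gives $\Theta=2r$. So at a minimizer each of the positive terms in (5.5) is at most $2r$. This yields $\beta^{-n_b}\le(2r)^{k_b+2}\rho^{-k_b}$, and the claim follows from $\ln(1/\beta)>1/3$. □

*Proof of Theorem 5.1.* Put $\eta=\epsilon/2$, $L=2/\eta$, $R=2L\sigma$, and $\rho=\eta/\sigma^2$. For $y=(y^1,\dots,y^m)$ with $y^i\in\mathbb R^{s_i+1}$, define the concave function

$$\Psi(y):=\min_{x\in X}\Big(\Phi(x)-\sum_i\langle y^i,\hat x_{[J_i]}\rangle\Big), \tag{5.6}$$

where $\hat x_{[J_i]}=(1,x_{[J_i]})$. We run the process of Proposition 5.2 on the compact convex set

$$Z:=\{(x,y)\mid x\in X,\ \|y^i\|\le R\ \text{for all }i,\ \Phi(x)\le\Psi(y)\}, \tag{5.7}$$

with the $r=2m$ maps $(x,y)\mapsto x_{[J_i]}$ and $(x,y)\mapsto y^i$. We also keep finite sets $V_i$, initially $V_i=\{P_{D_i}(0)\}$.

Every proposed point satisfies $\sum_i\langle y^i,\hat x_{[J_i]}\rangle\le0$, by (5.6) and (5.7). Choose an index $i$ whose term is nonpositive, put $z=x_{[J_i]}$, and compute $q=P_{D_i}(z)$.

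- If $\|z-q\|>\eta$, cut the set belonging to $x_{[J_i]}$ with $\{u\mid\langle z-q,u-z\rangle\le0\}$. This half-space contains the $\rho$-neighborhood of $D_i$.
- If $\|z-q\|\le\eta$, add $z$ to $V_i$ and cut the set belonging to $y^i$ with $\{a\mid\langle a,\hat z\rangle\ge0\}$.

Stop when (5.1) fails. We have $2rR/\rho\le(3\sigma/\epsilon)^4$. Counting the initial projection and the last step as well, the number of projections onto $C_i$ is therefore at most $12(2s_i+5)\ln(3\sigma/\epsilon)+2$. This is within the stated bound.

Return a minimizer $\bar x$ over $X$ of

$$\Phi_V(x):=\Phi(x)+L\sum_i\operatorname{dist}(x_{[J_i]},\operatorname{conv}V_i). \tag{5.8}$$

We claim that $\Phi_V(\bar x)\le\Phi^*+\eta$. Suppose not. Since

$$L\operatorname{dist}(z,\operatorname{conv}V_i)=\max_{\|a\|\le L}\Big(\min_{v\in V_i}\langle a,v\rangle-\langle a,z\rangle\Big), \tag{5.9}$$

the minimax theorem provides vectors $y^i=(-\min_{v\in V_i}\langle a^i,v\rangle,\,a^i)$, with $\|a^i\|\le L$, for which $\Psi(y)=\Phi_V(\bar x)>\Phi^*+\eta$. Increase the first component of each $y^i$ by $\eta/m$, and call the result $y^*$. Then $\Psi(y^*)>\Phi^*$, and $\langle y^{*i},\hat v\rangle\ge\eta/m$ for all $v\in V_i$.

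All $v\in V_i$ satisfy $\|\hat v\|\le\sqrt\sigma$. So the ball of radius $\rho$ about $y^{*i}$ survives every cut, and it lies in the ball of radius $R$. The same is true of the ball of radius $\rho$ about $x^*_{[J_i]}$, where $x^*$ minimizes $\Phi$ over $X\cap C$. Thus $(x^*,y^*)\in Z$ satisfies (5.1), a contradiction.

The claim gives $\Phi(\bar x)\le\Phi^*+\eta$. Since $0\le\Phi\le1$, it also gives $\operatorname{dist}(\bar x_{[J_i]},\operatorname{conv}V_i)\le2/L=\eta$. Finally, every point of $\operatorname{conv}V_i$ is within $\eta$ of $D_i$. □

Both algorithms can be run with subgradient evaluations, the oracle used in [10, 12].

COROLLARY 5.3. *Let $f_i:Q_{s_i}\to[0,1]$ be convex, and suppose that an evaluation returns the value and a subgradient of norm at most $1$. For $0<\epsilon\le1$, the function $\frac1m\sum_if_i(x_{[J_i]})$ can be minimized over $Q$ to within $\epsilon$ with $O(s_i^3\log^2(2s_i/\epsilon))$ evaluations of each $f_i$. By another algorithm, $O(s_i\log(\sigma/\epsilon))$ evaluations of each $f_i$ suffice.*

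*Proof.* Introduce variables $r_i\in[0,1]$, the objective $\Phi=\frac1m\sum_ir_i$, and the sets $D_i=\{(z,r)\mid z\in Q_{s_i},\ f_i(z)\le r\le1\}$. Each $f_i$ is $1$-Lipschitz, so it suffices to apply Theorem 4.1 or Theorem 5.1 with tolerance $\epsilon/3$. It remains to replace the projections.

As $D_i$ lies in the cube, a test needs only a point $q\in D_i$ that satisfies (2.4). Finding one amounts to minimizing $\langle a,z\rangle+bf_i(z)$ over $Q_{s_i}$ to within $\eta$, where $\|(a,b)\|=1$ and $b\ge0$; the case $b<0$ needs no evaluation. The center-of-gravity method does this with $O(s_i\log(2s_i/\epsilon))$ evaluations [4, Section 2.1].

In the proof of Theorem 5.1, start with $V_i=\{(0,1)\}$. At a query $(z,r)$, evaluate $f_i(z)$ and a subgradient $g$. If $f_i(z)\le r+\eta$, the query is within $\eta$ of $D_i$. Otherwise, consider the affine function $(z',r')\mapsto f_i(z)+\langle g,z'-z\rangle-r'$. It exceeds $\eta$ at the query and is at most $\sqrt2\rho<\eta$ on the $\rho$-neighborhood of $D_i$. This provides the required cut. □

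We do not know whether a single algorithm can attain $O(s_i\log(2s_i/\epsilon))$ projections per set for every $m$.

## 6. Necessity of the logarithm

In this section a method may request any projection $P_{C_i}^G(x)$, with $x$ arbitrary and with any diagonal weights that are positive on $J_i$. It has no other access to the sets, and its computations are unrestricted.

THEOREM 6.1. *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $m\ge2$ and $0<\epsilon\le\epsilon_0$. Suppose that a deterministic method finds a point within $\epsilon$ of all the sets, for every problem (1.1) with $m$ sets, $s_i=2$, and $C\cap Q\ne\varnothing$. Then on some such problem it performs at least $c\,m\ln(1/\epsilon)$ projections.*

*Proof.* Use $\lfloor m/2\rfloor$ pairs of sets on disjoint pairs of variables, and let a remaining set, if any, be the whole space. We answer the requests for each pair independently.

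A pair has the form $D_1=\{(u,v)\mid v\ge f_1(u)\}$ and $D_2=\{(u,v)\mid v\le-f_2(u)\}$, with $f_1,f_2$ smooth and convex. We maintain a window $W=[\theta-r,\theta+r]$ that contains the first coordinate of no earlier answer, and on which

$$f_1''=f_2''=1,\qquad f_1(u)+f_2(u)=(u-\theta)^2. \tag{6.1}$$

Initially $f_1=f_2=u^2/2$, $\theta=0$, and $r=1$.

Fix a smooth function $\chi$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$, and fix a small absolute constant $\alpha\le1/6$. A *shift* chooses $\theta'=\theta\pm2\alpha r$ and adds

$$\chi\Big(\frac{u-\theta}{r}\Big)\big((u-\theta')^2-(u-\theta)^2\big) \tag{6.2}$$

to one of the two functions. The new window has center $\theta'$ and radius $\alpha r$. The two possible new windows are disjoint subsets of $W$.

The term (6.2) is supported in $W$, and its second derivative is $O(\alpha)$. So convexity is preserved if $\alpha$ is small. The term is affine on the new window, where (6.1) now holds with $\theta'$. Its value and first derivative are $O(\alpha r)$, and the radii decrease geometrically. Hence $\theta$, $f_1(\theta)$, and $f_1'(\theta)$ stay in $[-1,1]$ for small $\alpha$. In particular, the common point $(\theta,f_1(\theta))$ stays in $Q_2$.

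When one set of the pair is queried, we answer with the projection onto its current form. We then shift, modifying the *other* function and choosing the sign so that the new window misses the first coordinate of the answer. No set is ever changed near one of its earlier answers. These answers remain local, and hence global, minimizers of their projection problems.

Suppose that the method stops after fewer than $K$ requests to some pair, and returns $(u,v)$ in the variables of that pair. Make one more shift, away from $u$. For the final window we have $r\ge\alpha^K$ and $|u-\theta|\ge2r$. Let $\ell$ be the tangent of $f_1$ at $\theta$. By (6.1) and convexity, $f_1\ge\ell+r^2/2$ and $f_2\ge-\ell+r^2/2$ at all points at distance at least $r$ from $\theta$.

There are points $(u_j,v_j)\in D_j$ within $\epsilon$ of $(u,v)$. If $\epsilon\le r$, then $|u_j-\theta|\ge r$ for $j=1,2$, and so

$$r^2\le(v_1-v_2)-\big(\ell(u_1)-\ell(u_2)\big)\le2\sqrt2\,\epsilon. \tag{6.3}$$

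If $\epsilon>r$, then $r^2\le\epsilon$. In both cases $\alpha^{2K}\le3\epsilon$.

Now let $K$ be the largest integer with $\alpha^{2K}>3\epsilon$. The method cannot stop before making $\lfloor m/2\rfloor K$ requests, and the sets current at that moment form the required problem. Since $K=\Omega(\log(1/\epsilon))$ for small $\epsilon$, the theorem follows. □
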